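# The Error Tolerance of a Bayesian Network Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the structure of a graphical model reveals about its error tolerance, the number of wrong conditional independence tests under which it remains uniquely identifiable. For Markov networks, maximum pairwise connectivity determines the exponent of the tolerance up to a sharp constant factor. For Bayesian networks, no efficiently computable parameter comes close unless P = NP. It is NP-hard to tell an $n$-vertex network that tolerates $\Omega(2^n)$ errors from one that tolerates fewer than $2^{n^\varepsilon}$, even if all Markov blankets have bounded size. For general networks, the Exponential Time Hypothesis implies that no polynomial-time algorithm tells tolerance at least $2^n/n$ from tolerance below $n$. Finally, we give an algorithm showing that the threshold $2^{n^\varepsilon}$ is essentially optimal for bounded Markov blankets.

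## 1 Introduction

Markov networks and Bayesian networks describe the conditional independencies of a distribution by an undirected graph and a directed acyclic graph (DAG), respectively. Constraint-based learning recovers the graph from conditional independence tests. Since tests sometimes fail, one would like to know how many failures a graph can withstand before it can be mistaken for another.

Harviainen, Parviainen, and Sharma [2026] call a graph *$k$-identifiable* if no $k$ wrong answers can make it ambiguous. They prove that a Markov network with $n$ vertices and maximum pairwise connectivity $\kappa$ is $(2^{n-\kappa-3}-1)$-identifiable. For Bayesian networks, they show by examples that treewidth and several other parameters give no such bound. They leave two questions open. Does some other parameter work? And can the largest $k$ be computed without enumerating all Markov equivalence classes? Towards the second question, they conjecture that the nearest competitor of a graph is always a single edge operation away.

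We determine how far these results can be taken. For Markov networks, we prove a converse to their bound: $\kappa$ determines the exponent of the largest $k$ up to an asymptotic factor of $\log_2 3$, and this factor is sharp (Theorem 1). The exact distance to the nearest competitor is #P-hard to compute (Theorem 2).

Our main results show that nothing similar is possible for Bayesian networks. It is NP-hard to distinguish DAGs that tolerate a constant fraction of the errors tolerated by the empty graph from DAGs that do not tolerate $2^{n^\varepsilon}$ errors (Theorem 3). This excludes all polynomial-time computable parameters at once, even on graphs of bounded degree. For general DAGs, the Exponential Time Hypothesis (ETH) rules out distinguishing tolerance at least $2^n/n$ from tolerance below $n$ in polynomial time (Theorem 4).

Finally, we give a matching algorithm. If Markov blankets have size at most a constant $\Delta$ and $k<2^{n-\Delta-4}$, then $k$-identifiability is decidable in time $(nk)^{O(1)}$. The polynomial dependence on $k$ is necessary under ETH (Theorem 5). Our construction also shows, without any assumption, that the best single edge operation can miss the true distance by a factor of $\Omega(2^n)$ (Theorem 6).

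**Related work.** Distances that count separation statements are studied by Wahl and Runge [2025], and Faller and Janzing [2026] view graphs as error-correcting codes. In that view, our problem resembles the minimum distance problem, which is hard for linear codes [Vardy, 1997]. We know of no earlier hardness result for $k$-identifiability.

The closest reduction is that of Verma and Pearl [1993], who prove that recognizing moral graphs is NP-complete. Li et al. [2019] extend this to maximum degree five. We use the five-vertex forcing gadget familiar from this line of work. However, we need a graph that is always moral, and for which it is hard to find a *second* equivalence class with the same unique sink. Hiding a difference between two DAGs behind a long directed path is an idea from Figure 1 of Harviainen et al. [2026]. The compression behind Theorem 4 adapts a strategy of Kowalik et al. [2016].

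## 2 Preliminaries

Graphs have vertex set $V$ with $n=|V|\ge2$, and logarithms are binary. A *query* $(u,v,Z)$ consists of an unordered pair of vertices and a set $Z\subseteq V\setminus\{u,v\}$. An undirected graph answers it by separation and a DAG by d-separation. We write $X\perp_D Y\mid Z$ for d-separation in $D$.

The *distance* $d(G,G')$ is the number of queries that $G$ and $G'$ answer differently. A *nearest neighbor* of $G$ is a closest graph of the same type that is not Markov equivalent to $G$, and $\delta(G)$ is the distance to it. The graph is *$k$-identifiable* if $\delta(G)\ge2k+1$, so its *error tolerance* is $\lfloor(\delta(G)-1)/2\rfloor$. We study the following problem.

**Nearest Neighbor Distance**
*Input:* An undirected graph or a DAG $G$
*Output:* $\delta(G)$

The *maximum pairwise connectivity* $\kappa(G)$ [Korhonen et al., 2024] is the largest number of internally disjoint paths between two vertices, counting only paths with an internal vertex. It is at most the maximum degree. By Menger's theorem, nonadjacent vertices have a separator of size at most $\kappa(G)$.

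In a DAG, $\mathrm{pa}(v)$ is the set of parents of $v$, and every vertex is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. The *moral graph* $M(D)$ joins two vertices if they are adjacent or have a common child in $D$. Its maximum degree, the size of the largest Markov blanket, is the *moral degree* of $D$. We use four standard facts.

- **(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990].
- **(F2)** Let $A$ be an ancestral set containing $X\cup Y\cup Z$. If $Z$ separates $X$ from $Y$ in $M(D[A])$, then $X\perp_D Y\mid Z$. The converse holds for the smallest such $A$ [Lauritzen et al., 1990].
- **(F3)** For disjoint sets, $X\perp_D Y\cup W\mid Z$ is equivalent to each of the following [Pearl, 1988]:
  - $X\perp_D Y\mid Z$ and $X\perp_D W\mid Z\cup Y$ (chain rule);
  - $X\perp_D Y\mid Z\cup W$ and $X\perp_D W\mid Z\cup Y$ (intersection);
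  - $X\perp_D Y\mid Z$ and $X\perp_D W\mid Z$ (composition).
- **(F4)** Let $H$ be an undirected graph on $A\subseteq V$. If $u\perp_D v\mid A\setminus\{u,v\}$ for all nonadjacent pairs of $H$, then every separation in $H$ is a d-separation in $D$ [Pearl and Paz, 1987].

We use ETH through its consequence that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [Impagliazzo et al., 2001].

## 3 Parameterised Bounds

### 3.1 Markov networks

Let $u$ and $v$ be nonadjacent in $G$. Adding the edge $uv$ changes a query $(x,y,S)$ exactly when it merges the components of $x$ and $y$ in $G-S$. Hence

$$d(G,G+uv)=\sum_S |C_u(S)|\,|C_v(S)|,\tag{1}$$

where $S$ ranges over the $u$–$v$ separators and $C_u(S)$ and $C_v(S)$ are the components of $u$ and $v$ in $G-S$.

**Lemma 1.** *Suppose that $u$ and $v$ are nonadjacent in $G$ and all other vertices have degree at most $h$. Then every graph other than $G$ and $G+uv$ is at distance at least $2^{n-2-h}$ from $G$.*

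*Proof.* Let $G'$ be such a graph. If it has an edge $xy$ outside $G+uv$, where $x\notin\{u,v\}$, then every conditioning set containing $N_G(x)$ separates $x$ and $y$ in $G$ only. Otherwise, $G'\subseteq G+uv$ lacks an edge $xy$ of $G$, where again $x\notin\{u,v\}$. Then every conditioning set containing $N_{G'}(x)$ separates them in $G'$ only. ∎

**Theorem 1.** *Let $\rho=n-2-\kappa(G)$. Then*

$$2^\rho\le\delta(G)\le(\rho/2+1)^2\,3^\rho .$$

*For every $\rho\ge5$, some graph has $\delta(G)=2^\rho$ and some graph has $\delta(G)\ge3^\rho$.*

*Proof.* The first inequality is Lemma 1 of Harviainen et al. [2026]. By (1), the empty graph attains it.

Let $u$ and $v$ be joined by $\kappa=\kappa(G)$ internally disjoint paths with $l_1,\dots,l_\kappa\ge1$ internal vertices. A $u$–$v$ separator in $G-uv$ meets each path. Since $2^l-1\le3^{l-1}$, the number of separators is at most

$$2^{n-2-\sum_i l_i}\prod_i(2^{l_i}-1)\le 3^{\rho}.$$

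Removing a separator leaves at most $\rho+2$ vertices. By (1), adding or removing $uv$ therefore changes at most $(\rho/2+1)^2 3^\rho$ queries.

For sharpness, let $G$ consist of $\rho$ internally disjoint $u$–$v$ paths with two internal vertices each. Then $n=2\rho+2$ and $\kappa=\rho$. There are $3^\rho$ separators of $u$ and $v$, so (1) and Lemma 1 give $\delta(G)\ge\min\{3^\rho,4^{\rho-1}\}=3^\rho$. ∎

**Theorem 2.** *Computing $\delta(G)$ for an undirected graph is #P-hard.*

The reduction forces $G+uv$ to be the nearest neighbor and extracts the number of separators from (1). The details are in Appendix A.

### 3.2 Bayesian networks

We first observe that DAGs with different moral graphs are far apart.

**Lemma 2.** *If $M(D)\ne M(D')$, then $d(D,D')\ge2^{n-3-\kappa(M(D))}$.*

*Proof.* Suppose that $uv$ is an edge of $M(D')$ but not of $M(D)$. Take a $u$–$v$ separator $S$ in $M(D)$ of size at most $\kappa(M(D))$. By (F2), every conditioning set $Z\supseteq S$ d-separates $u$ and $v$ in $D$. In $D'$, they are either adjacent and never d-separated, or they have a common child $w$ and are d-connected whenever $w\in Z$. This gives the required number of queries.

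If there is no such edge, then $M(D')$ is a proper subgraph of $M(D)$. We exchange the roles of the DAGs and use $\kappa(M(D'))\le\kappa(M(D))$. ∎

Thus a DAG of small moral degree is highly tolerant if its moral graph determines its equivalence class. We will construct DAGs for which this property is hard to decide, and for which any other class with the same moral graph is very close. The classes will correspond to the solutions of a covering problem.

**Definition 3.1 (Cover system).** A *cover system* consists of a set $U$ of *points*, two disjoint families of pairs of points called *tasks* and *conflicts*, and a nonempty set $X$ of *agents*. Each agent $x$ has a *list* $L_x\subseteq U$, and each point lies in some list.

A *cover* is a family $P=(P_x)_{x\in X}$ with $P_x\subseteq L_x$ such that no $P_x$ contains a conflict and every task is contained in some $P_x$. The system is *busy* if, in every cover, every $P_x$ contains a task.

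**Definition 3.2 (Padding).** A set of points is *neutral* if it contains no task and no conflict. A *padding* is a sequence $(x_1,Q_1),\dots,(x_q,Q_q)$ of agents $x_j$ and neutral sets $Q_j\subseteq L_{x_j}$ with the following property. For each agent $x$, each neutral subset of $L_x$ of size at most two lies in some $Q_j$ with $x_j=x$.

Fix a system with $U=\{u_1,\dots,u_p\}$ and a padding. For a cover $P$, the DAG $D_P$ consists of the following parts.

- *Anchor:* $a_1\to a_2\to a_3\to a_4$ and $a_1\to b_0\leftarrow a_4$.
- *Spine:* $b_0\to b_1\to\dots\to b_p\to c_0$.
- *Points:* $\mathrm{pa}(u_i)=\{b_i\}$ for $1\le i\le p$.
- *Agents:* $\mathrm{pa}(x)=P_x$ for $x\in X$.
- *Helpers:* $\mathrm{pa}(h_j)=Q_j\cup\{x_j\}$ for $1\le j\le q$.
- *Collectors:* $\mathrm{pa}(c_j)=\{c_{j-1},h_j\}$ for $1\le j\le q$.
- *Tail:* $c_q\to t_1\to\dots\to t_{n-m}$.

The $m=2p+|X|+2q+6$ vertices other than the $t_i$ form the *core*. We may choose any $n\ge m$.

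**Lemma 3.** *The moral graph $M$ of $D_P$ does not depend on the cover $P$. If $P\ne P'$ are covers, then $D_P$ and $D_{P'}$ are not equivalent and $d(D_P,D_{P'})<4^m$.*

*Proof.* Only the parents of agents depend on $P$, so it suffices to describe the moral edges among points and agents. The helpers join each agent to its whole list and join every neutral pair inside a list. The agents join every task, since $P$ is a cover. No other such edges arise, since $P_x\subseteq L_x$ contains no conflict. Hence the points adjacent to an agent are those of its list, and two points are adjacent exactly when they share a list and do not form a conflict.

Distinct covers give distinct skeletons, so the DAGs are not equivalent.

Every core vertex is an ancestor of $c_q$. Consider a query $(u,v,Z)$ for which $\{u,v\}\cup Z$ contains a tail vertex, and let $t_i$ be the last one. In both DAGs, the smallest ancestral set containing the query is the core together with $t_1,\dots,t_i$. Its moral graph is the subgraph of $M$ that it induces. By (F2), the two answers agree. Only $\binom m2 2^{m-2}<4^m$ queries remain. ∎

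The next lemma says that $M$ has no unintended realizations.

**Lemma 4.** *If the system is busy, then every DAG with moral graph $M$ is Markov equivalent to $D_P$ for some cover $P$.*

*Proof.* Let $D'$ be such a DAG. Below, parents and arcs refer to $D'$, while neighbors and edges refer to $M$. Each vertex forms a clique with its parents, and the endpoints of an edge that is not an arc have a common child. In particular,

$$\text{if an edge } vw \text{ is in no triangle and } w\notin\mathrm{pa}(v),\text{ then } \mathrm{pa}(w)=\{v\}.\tag{2}$$

*Anchor.* Consider the vertex of the chordless cycle $a_1a_2a_3a_4$ that comes last in a topological order of $D'$. Its two neighbors on the cycle are not its children, and they cannot both be its parents. So some edge of the cycle is not an arc and must lie in a triangle. The only candidate is $a_1a_4$, whose only triangle contains $b_0$. Thus $a_1a_4$ is not an arc and $\mathrm{pa}(b_0)=\{a_1,a_4\}$. The other three edges of the cycle are arcs, and each $a_i$ has at most one parent.

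*Spine and points.* No edge at $b_1,\dots,b_p$ lies in a triangle. Applying (2) along the spine shows that $b_1,\dots,b_p,c_0$ and all points have the parents listed in the construction.

*Agents.* A task is an edge, and by the previous step it is not an arc. Its endpoints therefore have a common child. This child has two points as parents, so it is an agent or a helper. It is not a helper, because the points adjacent to a helper form a neutral set.

Hence the sets $P_x=\mathrm{pa}(x)\cap U\subseteq L_x$ contain all tasks. They are cliques and so contain no conflicts, which makes $P$ a cover. As the system is busy, every $P_x$ contains a task. No helper is adjacent to both of its points, so no helper is a parent of $x$. All neighbors of $x$ are points or helpers, and therefore $\mathrm{pa}(x)=P_x$.

*Helpers.* The neighbors of $h_j$ are $Q_j\cup\{x_j,c_{j-1},c_j\}$, and no $c_i$ is adjacent to a point or an agent. Let $v\in Q_j\cup\{x_j\}$. A common child of $v$ and $h_j$ would lie in $Q_j\cup\{x_j\}$, but no member of that set has $h_j$ as a parent. So $vh_j$ is an arc, and it is directed towards $h_j$. Since the parents of $h_j$ form a clique, $\mathrm{pa}(h_j)=Q_j\cup\{x_j\}$.

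*Collectors and tail.* Suppose that $c_{j-1}$ has its listed parents. Then the edge $c_{j-1}h_j$ is not an arc. The only common neighbor of its endpoints is $c_j$, so $\mathrm{pa}(c_j)=\{c_{j-1},h_j\}$. Induction handles all collectors, and (2) handles the tail.

Thus $D'$ and $D_P$ differ at most in the orientation of the path $a_1a_2a_3a_4$, and no $a_i$ has two parents in either DAG. They are equivalent by (F1). ∎

For a busy system with a cover $P$, Lemmas 2–4 give the dichotomy

$$\begin{cases}\delta(D_P)\ge2^{n-3-\kappa(M)}&\text{if } P \text{ is the only cover},\\ \delta(D_P)<4^m&\text{otherwise.}\end{cases}\tag{3}$$

The first bound doubles with each tail vertex, while the second does not depend on the tail. It remains to encode satisfiability.

**Lemma 5.** *From a 3-CNF formula with $s$ clauses, one can construct in polynomial time a busy cover system and a cover $P$ such that a second cover exists if and only if the formula is satisfiable. The system has $O(s)$ points and agents. Lists have at most ten points, each point lies in at most four lists, and every task and conflict lies in a list.*

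*Proof.* We first normalize the formula in the manner of Tovey [1984]. Assume that no clause repeats a variable, and write each clause three times. Replace the $r\ge3$ occurrences of each variable by fresh variables $y_1,\dots,y_r$, and add the clauses $\neg y_i\vee y_{i+1}$ cyclically. Now every variable occurs in exactly three clauses, and two clauses share at most one variable. Since clauses have at most three literals, there are at least as many clauses as variables.

The agents are the variables and the clauses. Arrange them in a cyclic order $z_1,\dots,z_N$ with no two variables consecutive. The tasks are pairwise disjoint pairs of points: *links* $\lambda_1,\dots,\lambda_N$, and a task $\gamma_C$ for each clause $C$. The list of $z_i$ consists of $\lambda_i\cup\lambda_{i+1}$ and the tasks $\gamma_C$ for which $z_i$ is $C$ or a variable of $C$.

Call the following pairs of tasks *compatible*:

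1. $\lambda_i$ and $\gamma_C$, if $z_i=C$;
2. $\lambda_{i+1}$ and $\gamma_C$, if $z_i$ is a variable of $C$;
3. $\gamma_C$ and $\gamma_{C'}$, if $C$ and $C'$ share a literal.

Two points of a common list form a conflict if they belong to distinct incompatible tasks. In the cover $P$, each $z_i$ holds $\lambda_i$, and each clause $C$ also holds $\gamma_C$. The size bounds are immediate.

Consider any cover. No two links are compatible, and there are as many links as agents. So each agent holds exactly one link and each link is held exactly once. In particular, the system is busy. If $z_i$ holds $\lambda_{i+1}$, then $z_{i+1}$ holds $\lambda_{i+2}$. This leaves two cases.

*Every $z_i$ holds $\lambda_i$.* If $z_i$ is a variable, then $z_{i-1}$ is not, so $\lambda_i$ is compatible with no other task. Hence $z_i$ holds no other point. Each $\gamma_C$ must then be held by $C$, which can hold no further point. The cover is $P$.

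*Every $z_i$ holds $\lambda_{i+1}$.* If $z_i=C$, then $\lambda_{i+1}$ is incompatible with $\gamma_C$. Hence every $\gamma_C$ is held by a variable of $C$. Two clauses whose tasks are held by a variable $y$ share a literal. As they share no variable except $y$, they contain the same literal of $y$. Making that literal true for each $y$ satisfies the formula.

Conversely, given a satisfying assignment, let each $z_i$ hold $\lambda_{i+1}$, and let each variable also hold the tasks of the clauses that it satisfies. This is a second cover. ∎

**Theorem 3.** *There is a constant $\Delta$ such that, for every fixed $0<\varepsilon<1$, it is NP-hard to distinguish*

$$\delta(D)<2^{n^\varepsilon}\qquad\text{from}\qquad\delta(D)\ge2^{n-\Delta-3},$$

*even for DAGs of moral degree at most $\Delta$ with at most four parents per vertex.*

*Proof.* Take the system and cover $P$ from Lemma 5. As the padding, use all pairs $(x,Q)$ in which $Q\subseteq L_x$ is neutral and $|Q|\le2$. Then $m=O(s)$. Lists have bounded size and each point lies in boundedly many lists, so the degree of $M$ is at most an absolute constant $\Delta$. In $D_P$, agents have at most four parents and other vertices at most three.

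Choose $n=\lceil(2m)^{1/\varepsilon}\rceil$, so that $4^m\le2^{n^\varepsilon}$. By (3), satisfiable formulas give the first case and unsatisfiable formulas give the second. ∎

Apply Theorem 3 with $\varepsilon/2$. It follows that, unless P = NP, no polynomial-time computable parameter $\pi$ satisfies

$$\pi(D)\le\log\delta(D)\le n^{1-\varepsilon}(\pi(D)+1)$$

for all large DAGs. For Markov networks, $\rho$ achieves this with a constant in place of $n^{1-\varepsilon}$.

Parameters that are hard to compute but have short certificates, as small treewidth does, do not help either. Suppose that a property in NP implies $\delta(D)\ge2^{n^\varepsilon}$. If it held for all large DAGs with $\delta(D)\ge2^{n-\Delta-3}$, it would certify unsatisfiability, giving NP = coNP.

If the degree may grow, the gap becomes wider still.

**Theorem 4.** *Assume ETH and let $c<3/2$. No algorithm running in time $2^{O((\log n)^c)}$, and in particular no polynomial-time algorithm, distinguishes DAGs with $\delta(D)<n$ from DAGs with $\delta(D)\ge2^{n+2}/n$.*

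*Proof sketch.* We merge points and agents of the system from Lemma 5 without changing its covers. This shrinks the core to $m=O(s^{2/3}\log s)$ vertices. A DAG with $n=4^m$ vertices can then be written down in time $2^{o(s)}$, and (3) gives the gap. The complete proof is in Appendix A.

## 4 Finding Nearest Neighbors

We now give an algorithm that matches Theorem 3. Fix a constant $\Delta$. Let $D$ have a moral graph $M$ of maximum degree at most $\Delta$, let $1\le K<2^{n-\Delta-3}$, and put $\ell=\lfloor\log K\rfloor+\Delta+2$. By Lemma 2, every DAG within distance $K$ of $D$ has moral graph $M$.

We must evaluate distances without asking all queries, and we must find a short list of candidate neighbors. We begin with the distances.

**Lemma 6.** *Let $F$ and $F'$ be DAGs. If $u\perp B\mid S$ holds in $F$ but not in $F'$, then $d(F,F')\ge2^{|B|-1}$.*

*Proof.* For $C\subseteq B$, consider the queries $(u,b,S\cup(C\setminus\{b\}))$ with $b\in B$. By (F3), all are d-separations in $F$. Suppose that all are also d-separations in $F'$. Then intersection gives $u\perp_{F'}C\mid S$, and composition gives $u\perp_{F'}B\setminus C\mid S\cup C$. The chain rule yields $u\perp_{F'}B\mid S$, a contradiction.

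So each of the $2^{|B|}$ sets $C$ yields a query with different answers. Each query arises from at most two sets. ∎

**Lemma 7.** *Given $D'$ with moral graph $M$, one can compute $d(D,D')$ or establish that it exceeds $K$ in time $Kn^{O(1)}$.*

*Proof.* For $F\in\{D,D'\}$, let $F'$ be the other DAG. For each $u\in V$ and $S\subseteq N_M(u)$, let $B$ be the set of vertices $b\notin S\cup\{u\}$ with $u\perp_F b\mid S$. By composition, $u\perp_F B\mid S$. If this statement fails in $F'$, call $\{u\}\cup S\cup B$ a *window*. There are at most $2^{\Delta+1}n$ windows, and they can be found in polynomial time.

We claim that every query with different answers lies inside a window. Let the query be a d-separation in $F$ only, and let $A$ be the smallest ancestral set of $F$ containing it. By (F2), it is a separation in $H=M(F[A])$. By (F4), some nonadjacent pair $u,v$ of $H$ is d-connected in $F'$ given $A\setminus\{u,v\}$. Put $S=N_H(u)\subseteq N_M(u)$. The statement

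$$u\perp A\setminus(S\cup\{u\})\mid S$$

holds in $F$ by (F2) and fails in $F'$ by (F3). So $(F,u,S)$ defines a window containing $A$, proving the claim.

If some window has $2^{|B|-1}>K$, then the distance exceeds $K$ by Lemma 6. Otherwise, every window has at most $\ell$ vertices. We then list the $O(n\ell^2 2^\ell)$ queries inside windows, remove duplicates, and evaluate them. ∎

**Lemma 8.** *If $d(D,D')\le K$, then there is a set $W$ of at most $4\ell+2$ vertices with the following properties.*

1. *$W$ is either $V$ or a union of two connected sets of $M$.*
2. *Every pair adjacent in exactly one of $D$ and $D'$ is an edge of $M$ inside $W$.*
3. *Every v-structure of exactly one of them is a triangle of $M$ with at least two vertices in $W$.*

*Proof.* Call a pair $u,v$ *disputed* in either of two cases:

- it is adjacent in exactly one DAG;
- it is adjacent in neither, and some path $u,w,v$ common to both skeletons has a collider in exactly one DAG.

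No set d-separates a disputed pair in both DAGs. In the second case, such a set would have to both contain and omit $w$. Moreover, every v-structure of exactly one DAG contains a disputed pair. Since both DAGs have moral graph $M$, it suffices to find $W$ containing all disputed pairs.

Let $u,v$ be disputed and nonadjacent in $F\in\{D,D'\}$. Let $R$ consist of the vertices that are not descendants of a common child of $u$ and $v$ in $F$. This set is ancestral and contains $u$ and $v$, which are nonadjacent in $M(F[R])$. By (F2), every subset of $R\setminus\{u,v\}$ containing the neighbors of $u$ in that graph d-separates them in $F$. Thus $2^{|R|-2-\Delta}\le K$, and so $|R|\le\ell$.

Call a vertex *early* in $F$ if all but at most $\ell$ vertices are its descendants. We have shown that $u$ and $v$ are early in $F$.

If $n\le2\ell$, take $W=V$. Otherwise, let $T$ consist of the first $2\ell+1$ vertices in a topological order of $F$. All early vertices lie in $T$, and any two have a common descendant in $T$. Directed paths to that descendant stay in $T$, so the early vertices lie in one component of $M[T]$. Let $W$ be the union of such a component for $D$ and one for $D'$. ∎

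**Theorem 5.** *For every fixed $\Delta$, given a DAG of moral degree at most $\Delta$ and an integer $1\le k<2^{n-\Delta-4}$, one can decide in time $(nk)^{O(1)}$ whether it is $k$-identifiable, and find a nearest neighbor if it is not. For the constant $\Delta$ of Theorem 3, time $k^{o(1)}n^{O(1)}$ is impossible under ETH.*

*Proof.* Put $K=2k$. A connected set of $r$ vertices is traced by a walk of length at most $2r$, so there are $n^2 2^{O(\ell)}$ choices for $W$ in Lemma 8. For each choice, only $O(\ell)$ edges and triangles of $M$ can be affected. This gives $n^2k^{O(1)}$ candidates for the skeleton and v-structures of a DAG within distance $K$.

For each candidate, we orient the prescribed v-structures. The polynomial-time algorithm of Dor and Tarsi [1992] extends a partially directed graph to a DAG without new v-structures whenever this is possible. It therefore finds a DAG realizing the candidate if one exists. We keep the resulting DAGs that have moral graph $M$ and are not equivalent to $D$, and apply Lemma 7 to each. By (F1), every equivalence class within distance $K$ is found.

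For the lower bound, use the DAG from Theorem 3 with $k=4^m$ and $n=2m+\Delta+5$. By (3), it is $k$-identifiable exactly when the formula is unsatisfiable. Since $m=O(s)$, time $k^{o(1)}n^{O(1)}$ would be $2^{o(s)}$. ∎

If $2^{n^\varepsilon}$ is replaced by $2^{n^{o(1)}}$ in Theorem 3, the problem becomes solvable in time $2^{n^{o(1)}}$. It is then not NP-hard unless ETH fails. Theorem 5 also shows that Theorem 4 needs unbounded degree.

By Lemma 8, a nearest neighbor differs from $D$ in $O(1+\log\delta(D))$ adjacencies whenever $\delta(D)<2^{n-\Delta-3}$. This bound is tight, and a search with a smaller radius can be wrong by an exponential factor.

**Theorem 6.** *There is a constant $c$ such that, for all $r\ge3$ and $n\ge cr$, some DAG $D$ of moral degree at most $c$ has $\delta(D)\le2^{cr}$, while every non-equivalent DAG that differs from $D$ in fewer than $4r$ adjacencies is at distance at least $2^{n-c}$.*

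*Proof.* Take $r$ agents and $r$ disjoint links, with lists $\lambda_i\cup\lambda_{i+1}$ arranged cyclically. Let points of distinct links in a common list conflict. As in Lemma 5, the system is busy and has exactly two covers. The skeletons of their DAGs differ in $4r$ pairs. With the padding of Theorem 3, the moral degree is bounded and $m=O(r)$. The claim follows from Lemmas 2–4. ∎

For $r=3$, the nearest neighbor is at constant distance. Yet every addition, removal, or reversal of an edge that changes the equivalence class leads to distance $\Omega(2^n)$. This holds from every member of the class, so Conjecture 2 of Harviainen et al. [2026] fails even approximately.

## 5 Concluding Remarks

We showed that error tolerance behaves very differently in the two models. For Markov networks, a maximum flow computation gives its exponent up to a constant factor. For Bayesian networks, even nearly opposite extremes are hard to tell apart. Efficient guarantees for DAGs must therefore be restricted in some way, for example to special graph classes or, as in Theorem 5, to sparse graphs and moderate values of $k$.

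Two questions remain open. Theorem 4 leaves room for an algorithm that decides $k$-identifiability of arbitrary DAGs in time quasi-polynomial in $n$ and $k$. Also, our reductions do not bound the treewidth, so the tolerance of networks with bounded treewidth may still admit a good approximation.

## References

- D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.
- P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. *AISTATS*, 2026. arXiv:2502.08531.
- J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.
- T. Korhonen, F. V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. *AISTATS*, 2024.
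- Ł. Kowalik, J. Lauri, and A. Socała. On the fine-grained complexity of rainbow coloring. arXiv:1602.05608, 2016.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.
- S.-M. Lee and J. Mitchem. An upper bound for the harmonious chromatic number of a graph. *J. Graph Theory*, 11, 1987.
- Y. Li, K. Korb, and L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.
- J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.
- J. Pearl and A. Paz. Graphoids: A graph-based logic for reasoning about relevance relations. In *Advances in Artificial Intelligence II*, 1987.
- J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 12, 1983.
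- C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8, 1984.
- A. Vardy. The intractability of computing the minimum distance of a code. *IEEE Trans. Inf. Theory*, 43, 1997.
- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- T. Verma and J. Pearl. Deciding morality of graphs is NP-complete. *UAI*, 1993.
- J. Wahl and J. Runge. Separation-based distance measures for causal graphs. *AISTATS*, 2025.

## A Complete Proofs

### Proof of Theorem 2

Let $H$ have $h$ vertices, including nonadjacent vertices $u$ and $v$. Put $w(H)=d(H,H+uv)<4^h$. Form $G$ by adding $2h+2$ vertices, each adjacent to exactly $u$ and $v$. Every $u$–$v$ separator contains all new vertices, so (1) gives $d(G,G+uv)=w(H)$. By Lemma 1, every graph other than $G$ and $G+uv$ is at distance at least $4^h$. Hence $\delta(G)=w(H)$, and an algorithm for $\delta$ computes $w$.

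For $i,j\in\{0,1\}$, form $H_{ij}$ by attaching $i$ leaves to $u$ and $j$ leaves to $v$. A leaf may or may not be in the conditioning set, so a leaf at $u$ replaces the factor $|C_u(S)|$ in (1) by $2|C_u(S)|+1$. The same holds at $v$. Therefore

$$w(H_{11})-2w(H_{10})-2w(H_{01})+4w(H_{00})$$

is the number of $u$–$v$ separators in $H$.

Finally, obtain $H$ from a bipartite graph by joining a new vertex $u$ to one side and a new vertex $v$ to the other. The separators are then exactly the vertex covers of the bipartite graph. Counting these is #P-complete [Provan and Ball, 1983]. ∎

### Proof of Theorem 4

Take the system from Lemma 5 and put $g=\lceil s^{1/3}\rceil$.

*Merging points.* Let $\Gamma$ be the graph on $U$ that joins points sharing a list. Its degree is at most $36$. We construct a coloring $f$ of $U$ such that

1. each color is used at most $g$ times;
2. distinct points within distance two have different colors;
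3. distinct edges receive distinct unordered pairs of colors.

This is a harmonious coloring with small classes, and we use the usual greedy argument [cf. Lee and Mitchem, 1987]. When a point $u$ is colored, condition 1 forbids at most $|U|/g$ colors and condition 2 forbids $O(1)$. For each colored neighbor $w$ of $u$, we also forbid the at most $36g$ colors already paired with $f(w)$ on an edge. The new edges at $u$ then differ from all earlier edges, and from each other by condition 2. Thus $O(s/g+g)=O(s^{2/3})$ colors suffice.

The colors used are the new points. The new tasks and conflicts are the images of the old ones, and they are disjoint families by condition 3. Lists are cliques of $\Gamma$, so $f$ is injective on each list. For every old task or conflict $e$ and every $P_x\subseteq L_x$, condition 3 gives

$$f(e)\subseteq f(P_x)\iff e\subseteq P_x.\tag{4}$$

*Merging agents.* Say that distinct agents $x$ and $y$ *clash* if $f(L_x)$ and $f(L_y)$ intersect, or if a new task or conflict has one point in each. A color lies in at most $36g$ new tasks and conflicts and in at most $4g$ of the sets $f(L_y)$. So each agent clashes with $O(g^2)$ others. Greedily partition the agents into $O(g^2)=O(s^{2/3})$ nonempty groups without clashes.

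Each group $Y$ is a new agent. Its list is the disjoint union of the *blocks* $f(L_x)$ with $x\in Y$. Every subset of this list has a unique representation $\bigcup_{x\in Y}f(P_x)$ with $P_x\subseteq L_x$. A task or conflict inside the list lies in a single block. Together with (4), this shows that the representation is a bijection between old and new covers, and that the new system is busy.

*Padding.* For a new agent, label its blocks by distinct binary strings of a common length $O(\log s)$. Number the at most ten points in each block. For all $i,j\in\{1,\dots,10\}$, use the following sets:

- the set containing the $i$th and $j$th points of every block in which they exist and form a neutral set;
- for each bit position, the set containing the $i$th point of every block with bit $0$ and the $j$th point of every block with bit $1$, whenever these points exist.

All these sets are neutral, because no task or conflict joins two blocks. The first kind contains all singletons and all neutral pairs within a block. The second kind contains all pairs from different blocks. This gives a padding with $O(\log s)$ sets per agent, so the core has $m=O(s^{2/3}\log s)$ vertices.

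*Conclusion.* Let $P$ be the image of the cover from Lemma 5, and construct $D_P$ with $n=4^m$. Its moral degree is at most $m$, and $m\ge6$. If the formula is satisfiable, then (3) gives $\delta(D_P)<n$. Otherwise, it gives

$$\delta(D_P)\ge2^{n-3-m}\ge2^{n+2}/n .$$

The construction takes time $2^{O(m)}=2^{o(s)}$. For $c<3/2$, an algorithm as in the statement would take time $2^{O(m^c)}=2^{o(s)}$ on $D_P$. Together they would decide satisfiability in time $2^{o(s)}$, contradicting ETH. ∎
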